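\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Convergence Proof for the Parallel Schwarz\\
Method on Closed Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yazdani, Haynes and Ruuth proved that the continuous parallel Schwarz
iteration for $(c-\Delta_\cS)u=f$, with constant $c>0$, converges globally
on a smooth closed curve. In their setting two arcs overlap at both ends,
and the two overlaps together are shorter than either arc. We prove this
theorem in one paragraph, without an iteration matrix, a comparison
function or an appeal to a maximum principle. Starting from any point, the
size of the error grows at least like a hyperbolic cosine in one of the two
directions along the arc. This gives the contraction factor
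$1/\cosh(\sqrt c\,\delta)$, where $\delta$ is the smaller overlap. The same
expansion of the error also recovers the sharper factor of the original
paper.
\end{abstract}

\section{Introduction}

Let $\cS\subset\mathbb{R}^d$ be a smooth closed curve with Laplace--Beltrami
operator $\Delta_\cS$, and let $c>0$ be a constant. We are concerned with
the positive Helmholtz equation
\begin{equation}\label{eq:helmholtz}
(c-\Delta_\cS)u=f .
\end{equation}
It can be discretized by the closest point method (CPM) \cite{RM} and then
solved by a parallel Schwarz (PS) iteration \cite{MHR}. Yazdani, Haynes and
Ruuth \cite{YHR} analyze this combination, the PS-CPM, at the continuous
level. Their main result \cite[Theorem~2]{YHR} is global convergence for two
overlapping subdomains, possibly unequal, whose overlaps have total length
less than that of either subdomain. Equal subdomains of the circle had been
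treated by Qaddouri et al.\ \cite{Q+}.

The proof in \cite{YHR} solves the Dirichlet subproblems, assembles a
$4\times4$ iteration matrix, and bounds its row sums by a lemma quoted from
\cite{Y}. The shortest earlier approach that we know is the maximum
principle argument of Lions \cite{Lions}, developed on compact manifolds in
\cite{QWW} and by Qin \cite[Theorems~2.6 and~2.11]{Qin}. On each subdomain
one introduces the solution $\theta_j$ of the homogeneous equation with
boundary values $1$. One bounds the error by a multiple of $\theta_j$ using
the comparison principle, and then shows that $\theta_j<1$ in the interior,
by the strong maximum principle or an explicit formula. A third approach
uses energy decay estimates of Saint-Venant type; see \cite{BD}.

All three approaches estimate how boundary data decay into a subdomain. We
go in the opposite direction, and view the error as the solution of an
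initial value problem at the point where it is to be estimated. A choice of
sign then gives the uniform bound and the strict contraction at once, with
no auxiliary problem and no lemma. The resulting inequality is an
elementary, quantitative form of the one-dimensional maximum principle, and
we do not claim it as a new fact about ordinary differential equations. Our
contribution is the shorter convergence proof, which we have not seen
elsewhere. Unlike the argument of Lions, it is specific to curves.

Section~\ref{sec:cpm} recalls how the CPM leads to a periodic problem.
Section~\ref{sec:analysis} proves convergence and then derives the
convergence factor. Section~\ref{sec:examples} gives examples, and
Section~\ref{sec:conclusion} concludes.

\section{The Closest Point Method}\label{sec:cpm}

The CPM extends a function on $\cS$ to a thin tube around $\cS$ by assigning
to each point the value at the nearest point of $\cS$. On the curve, the
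Cartesian Laplacian of this extension equals $\Delta_\cS$ of the original
function, so \eqref{eq:helmholtz} can be approximated on a Cartesian grid in
the tube. The PS-CPM divides the tube into overlapping pieces and exchanges
Dirichlet data between them.

In the arclength variable $s$ we have $\Delta_\cS=\mathrm d^2/\mathrm ds^2$.
The limit of the PS-CPM as the mesh size tends to zero is identified in
\cite[Theorem~1]{YHR} with iteration \eqref{eq:ps} below. The convergence
theorem of \cite{YHR} is a statement about \eqref{eq:ps}, as are our
results. The identification is not used in any proof here.

\section{The PS-CPM Convergence Analysis}\label{sec:analysis}

Let $L$ be the length of $\cS$ and put $k=\sqrt c$. We regard $f$ as a real,
continuous, $L$-periodic function, and $u$ as the $L$-periodic solution of
$cu-u''=f$. The subdomains are $\cS_j=[a_j,b_j]$, $j=1,2$, with lengths
$\ell_j=b_j-a_j$ and overlaps $\delta_1=b_1-a_2$ and $\delta_2=b_2-a_1-L$.
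As in \cite{YHR}, they overlap at both ends and the overlaps do not meet:
\begin{equation}\label{eq:overlap}
\delta:=\min\{\delta_1,\delta_2\}>0,\qquad
\delta_1+\delta_2<\min\{\ell_1,\ell_2\}.
\end{equation}
Given initial guesses $u_1^0,u_2^0$, the PS iteration solves, for $n\ge0$,
the uniquely solvable Dirichlet problems
\begin{equation}\label{eq:ps}
\begin{cases}
cu_1^{n+1}-(u_1^{n+1})''=f \ \text{ in }\cS_1,\\
u_1^{n+1}(a_1)=u_2^n(a_1+L),\\
u_1^{n+1}(b_1)=u_2^n(b_1),
\end{cases}
\quad
\begin{cases}
cu_2^{n+1}-(u_2^{n+1})''=f \ \text{ in }\cS_2,\\
u_2^{n+1}(a_2)=u_1^n(a_2),\\
u_2^{n+1}(b_2)=u_1^n(b_2-L).
\end{cases}
\end{equation}
The old iterates are read at four \emph{transmission points}:
$a_1+\delta_2$ and $b_1-\delta_1$ in $\cS_1$, and $a_2+\delta_1$ and
$b_2-\delta_2$ in $\cS_2$. By \eqref{eq:overlap}, each is at distance at
least $\delta$ from both endpoints of the subdomain in which it is read.

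The errors $\epsilon_j^n=u_j^n-u$ satisfy \eqref{eq:ps} with $f=0$. For
$n\ge1$, let
\[
E_n=\max_{j=1,2}\,\max\{|\epsilon_j^n(a_j)|,\,|\epsilon_j^n(b_j)|\}
\]
be the largest endpoint error. By \eqref{eq:ps}, $E_{n+1}$ is the largest
error of the $n$th iterates at the transmission points.

\begin{theorem}\label{thm:main}
Let $c>0$ and assume \eqref{eq:overlap}. For every initial guess, iteration
\eqref{eq:ps} converges uniformly to $u$, and
\begin{equation}\label{eq:rate}
\max_j\,\max_{\cS_j}|u_j^n-u|\le\frac{E_1}{\cosh^{\,n-1}(k\delta)},
\qquad n\ge1 .
\end{equation}
\end{theorem}

\begin{proof}
Fix $n\ge1$, a point $s\in\cS_j$, and write $v=\epsilon_j^n$. Since
$v''=k^2v$,
\begin{equation}\label{eq:ivp}
v(s+t)=v(s)\cosh kt+k^{-1}v'(s)\sinh kt,\qquad s+t\in\cS_j .
\end{equation}
Take $s+t$ to be the right endpoint of $\cS_j$ if $v(s)v'(s)\ge0$, and the
left endpoint otherwise. The two terms on the right of \eqref{eq:ivp} then
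have a nonnegative product, so
\[
|v(s)|\cosh kt\le|v(s+t)|\le E_n .
\]
Thus $|v|\le E_n$ on all of $\cS_j$. If $s$ is a transmission point, then
$|t|\ge\delta$, and hence $E_{n+1}\le E_n/\cosh(k\delta)$. These two bounds
give \eqref{eq:rate}.
\end{proof}

This proves \cite[Theorem~2]{YHR} in full. Any global approximation pieced
together from $u_1^n$ and $u_2^n$, such as the restricted additive Schwarz
one used there, obeys the same error bound.

The number of subdomains played no role in the proof. Suppose that there are
finitely many, and that every endpoint takes its value from the previous
iterate on an arc that contains it at distance at least $\delta>0$ from both
ends. Then the same proof gives \eqref{eq:rate}. (This case is described in
\cite{YHR} as under investigation in \cite{Y}, which we have not consulted.)

We return to two subdomains. In \cite{YHR}, the matrix
$\mathbf M_{\mathrm{PS}}$ maps the four transmission errors at one step to
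those at the next, and the convergence factor
$\kappa=E_{n+2}/E_n$ of a double iteration is bounded by
$\|\mathbf M_{\mathrm{PS}}\|_\infty^2$. This finer information is not needed
for Theorem~\ref{thm:main}, but it also follows from \eqref{eq:ivp}, now
centered at the midpoint. Dividing by a positive solution, as we do next, is
a classical device \cite[Chapter~1]{PW}, and the resulting pointwise bound
is the one given by the function $\theta_j$ of the introduction.

\begin{corollary}\label{cor:factor}
Under the assumptions of Theorem~\ref{thm:main}, the smallest constant
$\rho$ such that $E_{n+1}\le\rho E_n$ for all $n\ge1$ and all initial
guesses is
\begin{equation}\label{eq:rho}
\rho=\max_{j=1,2}\frac{\cosh k(\ell_j/2-\delta)}{\cosh(k\ell_j/2)} .
\end{equation}
In particular, $\|\mathbf M_{\mathrm{PS}}\|_\infty=\rho<1$ and
$\kappa\le\rho^2$.
\end{corollary}

\begin{proof}
Let $m_j$ be the midpoint of $\cS_j$ and $v=\epsilon_j^n$. By
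\eqref{eq:ivp},
\[
\frac{v(m_j+t)}{\cosh kt}=v(m_j)+k^{-1}v'(m_j)\tanh kt .
\]
This is monotone in $t$, so its absolute value on $[-\ell_j/2,\ell_j/2]$ is
largest at an endpoint. Therefore
$|v(m_j+t)|\le E_n\cosh(kt)/\cosh(k\ell_j/2)$. Transmission points have
$|t|\le\ell_j/2-\delta$, which gives $E_{n+1}\le\rho E_n$.

If all four initial transmission errors equal $1$, then $E_1=1$ and
$\epsilon_j^1(m_j+t)=\cosh(kt)/\cosh(k\ell_j/2)$. Each subdomain has a
transmission point with $|t|=\ell_j/2-\delta$, so $E_2=\rho$. Thus $\rho$ is
the smallest constant, which by definition is
$\|\mathbf M_{\mathrm{PS}}\|_\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

For equal subdomains with overlaps $\delta_1=\delta_2=\delta<L/2$, we have
$\ell_1=\ell_2=L/2+\delta$, and \eqref{eq:rho} becomes
\[
\rho=\frac{e^{kL/2}+e^{k\delta}}{1+e^{k(L/2+\delta)}} .
\]
Its square is the expression in \cite[Corollary~1]{YHR}, with $\delta$ read
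as the full width of each overlap. On the unit circle with $c=1$ and
$\delta=L/10$, this gives $\rho\approx0.56$, while Theorem~\ref{thm:main}
gives $1/\cosh(k\delta)\approx0.83$.

The factor in Theorem~\ref{thm:main} is nevertheless the best one that
depends only on $c$ and $\delta$. Indeed, if $L$ decreases to $2\delta$ in
the example above, then $\rho\to1/\cosh(k\delta)$.

Finally, both overlaps must be positive, as the description of the
subdomains in \cite{YHR} presupposes. If $\delta_1=0$, then $b_1=a_2$ and
\eqref{eq:ps} gives $u_1^{n+2}(b_1)=u_2^{n+1}(a_2)=u_1^n(b_1)$, so an
initial error at that point never decays.

\section{Conclusion}\label{sec:conclusion}

For constant $c>0$ and overlaps satisfying \eqref{eq:overlap}, global
convergence of the continuous PS iteration on a closed curve follows from
the expansion \eqref{eq:ivp} and a choice of direction. The same expansion
gives the exact one-step contraction constant of the interface errors in the
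maximum norm. We make no claim about the CPM at a fixed mesh size. For the
continuous iteration on manifolds of higher dimension, we refer to
\cite{QWW,Qin}.

\end{document}
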